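# The limiting GMRES convergence curve for a convection-diffusion model problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liesen and Strakoš explained the initial slow convergence of GMRES for an SUPG discretized convection-diffusion problem by a lower bound that treats $N$ tridiagonal Toeplitz blocks as independent systems. We ask what the coupling of these blocks costs, and answer by computing the limit of the convergence curve under mesh refinement.

We keep their grid-aligned wind and stabilization parameter. The right-hand side is concentrated on one grid line, $L\asymp N$ lines from the outflow boundary, and has a nondegenerate limiting crosswind spectrum. If the diffusion parameter satisfies $\nu=o(h^2)$, then $L\|r_n\|^2$ has an explicit limit as $n/L\to t<\sqrt3$. For data supported exactly on the line, the formula extends to $\nu$ proportional to $h^2$. It says that $n$ GMRES steps are worth an optimal average of the time dependent problem up to the time $\max(n,n^2/L)$. As the mesh Peclet number tends to infinity, exponential convergence starts at step $\sqrt3L$, and not at step $L$. For a fixed mesh Peclet number, inflow data with a power-law spectrum, and $n/N\to t<1$, we also find the exact residual asymptotics. There the cost of coupling is given by the Riemann zeta function.

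**Key words.** convection-diffusion problem, SUPG discretization, GMRES, transient behavior, tridiagonal Toeplitz matrices, incomplete polynomials

**AMS subject classifications.** 65F10, 65N22, 41A10

## 1. Introduction

The GMRES method [16], applied to $Ax=b$ with $x_0=0$, produces residuals with

$$\|r_n\|=\min_{p\in\pi_n}\|p(A)b\|,$$

where $\pi_n$ consists of the real polynomials of degree at most $n$ with $p(0)=1$. If $A$ is block diagonal, one polynomial has to serve all blocks. For symmetric matrices this competition can be described by letting $n$ grow with the problem size, as Beckermann and Kuijlaars did for conjugate gradients [2]. Much less is known when the blocks are large and far from normal.

We study the streamline upwind Petrov–Galerkin (SUPG) discretization of a convection-diffusion equation on an $N\times N$ grid aligned with the wind [7, 8, 14]. GMRES starts slowly on this problem. Ernst [7] conjectured that the delay is the time needed to carry the boundary data along the longest streamline. Liesen and Strakoš [14] transformed the matrix orthogonally to $N$ tridiagonal Toeplitz blocks $T_j$ and explained the delay by the bound

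$$\|r_n\|^2\ \ge\ \ell_n^2\equiv\sum_{j=1}^N\min_{p\in\pi_n}\|p(T_j)b^{(j)}\|^2. \tag{1.1}$$

In their experiments the two sides are initially close. But $\ell_N=0$, so from step $N$ on the whole residual is due to the coupling that (1.1) discards. How large is this effect, before and after step $N$?

GMRES for a single Jordan or tridiagonal Toeplitz block has been analyzed in [10, 13, 12, 4]. The work closest to ours is that of Duintjer Tebbens, Liesen, and Strakoš [6], who use residual expressions and bounds to relate the second phase to the mesh Peclet number and the stabilization parameter. The behavior after the initial phase is still listed as unexplained in [3] and [1, Problem 2.14]. We know of no earlier asymptotic formula for the residual norm of the coupled problem during its slow phase.

Our answer has a simple interpretation. Block $j$ transports its data with a speed $m_j\in(1/3,1)$, an eigenvalue of the crosswind mass matrix. Suppose that the data have $L$ grid lines to cross and that diffusion is weak. Then polynomials of degree $n$ can follow all blocks simultaneously up to the time $\max(n,n^2/L)$, and GMRES asymptotically does no better than averaging over these times. The fastest block is emptied at $n=L$, but the slowest only at $n=\sqrt3L$.

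For example, take $\nu=o(h^2)$ and the discontinuous inflow data of [14]. The relative residual norm is of order $N^{-1/2}$ for $n/N\to t<1$, of order $N^{-1}$ for $1<t<\sqrt3$, and exponentially small for $t>\sqrt3$. We obtain the constants in the first two ranges.

Linear and quadratic relations between degree and time are familiar separately, for numerical ranges in a disk and in a real interval [9]. Here the transition between them comes from Lorentz's incomplete polynomials [15, 11, 17].

Section 2 describes the matrices and the data. Section 3 derives the limiting curve, section 4 compares it with (1.1), and section 5 discusses the scope of the results. All computations are in exact arithmetic.

## 2. Specification of the model problem

Consider $-\nu\Delta u+[0,1]^T\cdot\nabla u=0$ on the unit square with Dirichlet conditions. As in [14], we use bilinear elements with $h=1/(N+1)$, a mesh Peclet number $P_h=h/(2\nu)>1$, and the SUPG tuning parameter $\delta_*=(1-1/P_h)/2$. Put

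$$\varepsilon\equiv\nu/h=1/(2P_h)\in(0,1/2).$$

### 2.1. The discretized operator

Let $Z$ be the $N\times N$ downward shift and $M=\frac16\operatorname{tridiag}(1,4,1)$. We order the unknowns along vertical lines and divide the linear system by $h$. By [14, (2.10)], its matrix is

$$A=M\otimes(I-Z)+\varepsilon(I-M)\otimes(Z+4I+Z^T).$$

The orthonormal eigenvectors of $M$ are $\sqrt{2h}\,[\sin i\theta_j]_{i=1}^N$, with eigenvalues

$$m_j=(2+\cos\theta_j)/3,\qquad \theta_j=jh\pi .$$

Hence $A$ is orthogonally similar to the block diagonal matrix with blocks $T_j=T(m_j)$, where

$$T(m)=\operatorname{tridiag}(\gamma,\lambda,\mu),\qquad \mu=\varepsilon(1-m),\quad \lambda=m+4\mu,\quad \gamma=\mu-m<0 \tag{2.1}$$

for $1/3\le m\le1$. We write $\zeta=\mu/\gamma$, and $b^{(j)}$ for the blocks of the transformed right-hand side.

### 2.2. Structure of the right-hand sides

We consider sequences of problems with $N\to\infty$, in which $\varepsilon$ and the data may depend on $N$. The following assumptions will be used.

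**(A1)** We have $b^{(j)}=v_je_l+d_j$, where $L\equiv N-l+1\ge cN$ and $\sum_jv_j^2\le N^C$. Each $d_j$ lies in the space $\mathcal S$ of vectors vanishing in the rows $i<l-1$, and $\|d_j\|_\infty\le D\varepsilon N^{-1/2}$ for a constant $D\ge0$.

**(A2)** For each compact interval $J\subset(1/3,1)$ there are $B,c>0$ such that, for large $N$, every point of $J$ is within $B/N$ of some $m_j$ with $v_j^2\ge c/N$.

**(A3)** Let $\varrho_N$ be the measure with mass $v_j^2$ at $m_j$. There is a measure $\varrho$ on $(1/3,1)$, finite away from $1$, such that $\int f\,d\varrho_N\to\int f\,d\varrho$ for all $f\in C[1/3,1]$ vanishing near $1$. If $\varrho$ is finite, this holds for all $f\in C[1/3,1]$.

Both examples below are from [14, section 2.2], where the entries of $b$ are listed. We write $m=(2+\cos\theta)/3$ with $0<\theta<\pi$.

*Example 2.1.* The boundary value is one on the right half of the inflow boundary and on the right side, and zero elsewhere. Let $i_0=\lfloor(N+1)/2\rfloor$. On the first horizontal grid line, $b$ equals $M\sum_{i>i_0}e_i$ up to three entries of size $O(\varepsilon)$. Every other horizontal line has one nonzero entry, of size $O(\varepsilon)$. Thus (A1) holds with $l=1$ and

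$$v_j^2=\frac{h\,m_j^2}{3(1-m_j)}\Big[\cos\big((i_0+\tfrac12)\theta_j\big)-(-1)^j\cos\tfrac{\theta_j}2\Big]^2 .$$

The mean of the squared bracket over four consecutive $j$ is $3m_j/2+O(h)$. This gives (A2) and (A3), with

$$d\varrho=\frac{m^3\,d\theta}{2\pi(1-m)}.$$

This measure is infinite, and $\sum v_j^2\sim N/2$.

*Example 2.2.* The boundary value is one on the right side for $lh\le\eta_2<1$, and zero elsewhere. Here $\eta_2$ is the vertical coordinate and $1\le l\le(1-c)N$. Then $b=e_N\otimes(-e_l/6+f)$ with $f\in\mathcal S$ and $\|f\|_\infty\le\varepsilon$. So (A1)–(A3) hold with $v_j^2=(h/18)\sin^2\theta_j$ and $d\varrho=\sin^2\theta\,d\theta/(18\pi)$.

## 3. GMRES convergence analysis for large mesh Peclet numbers

Estimates below are asserted for all sufficiently large $N$. The positive constants $c,C,\varepsilon_0$ may change from line to line. They do not depend on $N$, $\varepsilon$, $m$, or the polynomial under consideration.

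### 3.1. The limiting curve

For $t>0$, $\beta\ge0$, and $0<\sigma<3$, define

$$\tau(t)\equiv\max(t,t^2),\qquad W(\sigma)\equiv\int_{m<1/\sigma}e^{-12\beta(1-m)\sigma}\,\frac{d\varrho(m)}m .$$

The function $W$ is nonincreasing, and it is positive by (A2). It is infinite exactly when $\varrho$ is infinite and $\sigma\le1$. We use $1/\infty=0$ and $1/0=\infty$.

**THEOREM 3.1.** *Let* (A1)–(A3) *hold, let $\varepsilon L\to\beta\in[0,\infty)$, and suppose that $\beta=0$ or $D=0$. If $n/L\to t\in(0,\sqrt3)$, then*

$$\lim_{N\to\infty}L\|r_n\|^2=\left(\int_0^{\tau(t)}\frac{d\sigma}{W(\sigma)}\right)^{-1}. \tag{3.1}$$

The case $\beta=0$ is $\nu=o(h^2)$. The threshold $\sqrt3$ itself requires no relation between $\nu$ and $h^2$.

**THEOREM 3.2.** *Let* (A1) *and* (A2) *hold, and let $n/L\to t>1$. There are $\varepsilon_0,c,C>0$, depending on $t$, such that for $\varepsilon\le\varepsilon_0$,*

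$$cL^{-1/2}e^{-C\varepsilon L}\le\|r_n\|\le Ce^{-c\varepsilon L}\|b\|\qquad\text{if }t<\sqrt3,$$

$$\|r_n\|\le e^{-cL}\|b\|\qquad\text{if }t>\sqrt3.$$

Thus the exponential rate is of exact order $1/P_h$ between steps $L$ and $\sqrt3L$. After that it is bounded below independently of $P_h$.

### 3.2. Construction of good polynomials

We start with a bound on the time dependent problem. For $f\in\mathcal S$, $s\ge0$, and $1/2\le z\le1$,

$$\|e^{-sT(m)}f\|\le z^{-L}e^{-s(m(1-z)+2\mu)}\|f\|. \tag{3.2}$$

Indeed, conjugation by $\operatorname{diag}(z^i)$ costs the factor $z^{-L}$ and gives $\operatorname{tridiag}(\gamma z,\lambda,\mu/z)$. Moreover, $\lambda-|\gamma|z-\mu/z\ge m(1-z)+2\mu$. For $z=1$ the bound holds for all $f$.

Write $\Pi_k(x)=e^{-x}x^k/k!$. Since $\sum_ku^k\Pi_k(x)=e^{(u-1)x}$, we have Chernoff's bound

$$\Pi_k(x)\le u^{-k}e^{(u-1)x}\qquad(u>0,\ x\ge0). \tag{3.3}$$

**LEMMA 3.3.** *Let $L\to\infty$, $n/L\to t>0$, and $0<\sigma_1<\tau(t)$. There are polynomials $p_s$ of degree at most $n$, continuous in $s\in[0,\sigma_1L]$, such that*

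$$|p_s(0)-1|\le e^{-cL},\qquad\|(e^{-sT(m)}-p_s(T(m)))f\|\le e^{-cL}\|f\|$$

*for $m\in[1/3,1]$, $f\in\mathcal S$, and $\varepsilon\le\varepsilon_0$. If $t\le1$, every $\varepsilon<1/2$ is allowed.*

*Proof.* For $t\le1$ take $p_s(x)=\sum_{k\le n}\Pi_k(s)(1-x)^k$. Since $\|I-T(m)\|\le|1-\lambda|+|\gamma|+\mu\le1$, both errors are bounded by $\sum_{k>n}\Pi_k(s)$. This is exponentially small by (3.3).

Now let $t>1$. Choose $\eta>0$ with $1+\eta<t$ and $(1+\eta)\sigma_1<t^2$, and put $K=\lceil(1+\eta)L\rceil$. The functions

$$w_k(x)=\frac{x^{-K}}{k!}\frac{d^k}{dx^k}\big[x^{2K+k}(1-x)^k\big],\qquad k\ge0,$$

are $x^K$ times Jacobi polynomials of degree $k$. They form an orthogonal basis of $L^2(0,1)$ with $\|w_k\|^2=1/(2K+2k+1)$; see [18, section 4.3]. Integration by parts gives

$$I_k\equiv\int_0^1\Pi_K(sx)w_k(x)\,dx=\int_0^1\Pi_K(sx^2)\,\Pi_k\big(sx(1-x)\big)\,dx. \tag{3.4}$$

This identity is the source of the quadratic law: the two factors peak together when $K+k=\sqrt{sK}$.

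Let $\kappa=\frac12\sqrt{\sigma_1/(1+\eta)}$. For small $\xi>0$, apply (3.3) to the second factor with $u_2=1+\xi$ and to the first with $u_1=u_2-\kappa\xi$. As $x-\kappa x^2\le1/(4\kappa)$,

$$I_k\le u_2^{-(K+k-n)}\exp\Big(K\log\frac{u_2}{u_1}-n\log u_2+\frac{\sigma_1L\xi}{4\kappa}\Big).$$

The argument of the exponential, divided by $L$, tends to $\xi\big(\sqrt{(1+\eta)\sigma_1}-t\big)+O(\xi^2)$. Fix $\xi$ so that this is negative. The projection $x^KQ(x)$ of $\Pi_K(sx)$ onto $w_0,\dots,w_{n-K-1}$ then has $L^2$ error at most $e^{-cL}$.

Define $p_s$ by $p_s^{(K+1)}=(-1)^{K+1}sK!\,Q$ and by requiring that $\phi(x)=e^{-sx}-p_s(x)$ vanish to order $K+1$ at $x=1$. Then $\deg p_s\le n$. For $0\le k\le K$ and $0\le m\le1$, Taylor's formula at $1$ yields

$$\frac{m^k|\phi^{(k)}(m)|}{k!}\le s\int_m^1\binom Kk\Big(\frac mx\Big)^k\Big(1-\frac mx\Big)^{K-k}\big|\Pi_K(sx)-x^KQ(x)\big|\,dx\le e^{-cL}, \tag{3.5}$$

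because the binomial weight is at most one. In particular $|\phi(0)|\le e^{-cL}$ and $|p_s|\le2$ on $[0,1]$. The Bernstein–Walsh inequality and Cauchy's estimate now give $|\phi^{(k)}(m)|/k!\le C^L$ for all $k$.

Write $T(m)-mI=-mZ+E$, where $E$ is tridiagonal and $\|E\|\le4\varepsilon\le12\varepsilon m$. Expand $\phi(T(m))f$ in powers of this matrix. By (3.5), the terms with $k\le K$ contribute at most $(K+1)(1+12\varepsilon)^Ke^{-cL}\|f\|$.

A product of $i$ factors $E$ and $k-i$ factors $Z$ annihilates $\mathcal S$ if $k-2i>L$. The remaining terms therefore contribute at most

$$C^L\sum_{k>K}2^k(4\varepsilon)^{(k-L)/2}\|f\|.$$

Since $K-L\ge\eta L$, both contributions are exponentially small if $\varepsilon_0$ is small. ∎

Next we evaluate time averages.

**LEMMA 3.4.** *Let $g\in C_c^\infty(0,\infty)$ and $G(x)=\int g(\sigma)e^{-\sigma Lx}d\sigma$. Uniformly in $m\in[1/3,1]$ and $\varepsilon<1/2$,*

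$$L\|G(T(m))e_l\|^2=\frac1m\int_0^{1/m}g(\sigma)^2e^{-12\mu L\sigma}d\sigma+O(L^{-1/2}e^{-c\mu L}).$$

*Proof.* Split $T(m)=T_0+\mu(Z-2I+Z^T)$, where $T_0=m(I-Z)+6\mu I$. Then

$$e^{-sT_0}e_l=e^{-6\mu s}\sum_{k<L}\Pi_k(ms)e_{l+k}.$$

The sequence $(\Pi_k(x))_k$, extended by zero to $k<0$, has Fourier series $\exp(x(e^{i\varphi}-1))$. By Parseval's identity its second difference has norm at most $C(1+x)^{-5/4}$. Allowing for the missing term in the last row, we get

$$\|(Z-2I+Z^T)e^{-sT_0}e_l\|\le e^{-6\mu s}\big(C(1+s)^{-5/4}+\Pi_L(ms)\big).$$

The bracket has a bounded integral over $s>0$. Duhamel's formula and (3.2) with $z=1$ give $\|(e^{-sT(m)}-e^{-sT_0})e_l\|\le C\mu e^{-2\mu s}$. Hence replacing $T(m)$ by $T_0$ changes $G(T(m))e_l$ by $O(L^{-1}e^{-c\mu L})$.

The function $\tilde g(\sigma)=g(\sigma)e^{-6\mu L\sigma}$ and its derivative are $O(e^{-c\mu L})$. The probability density $\Pi_k$ has mean and variance $k+1$. So for $0\le k<L$,

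$$L\,e_{l+k}^TG(T_0)e_l=\frac1m\int_0^\infty\tilde g\Big(\frac x{mL}\Big)\Pi_k(x)\,dx=\frac1m\,\tilde g\Big(\frac{k+1}{mL}\Big)+O(L^{-1/2}e^{-c\mu L}).$$

Squaring and summing gives a Riemann sum for the stated integral. ∎

### 3.3. The coupling between the blocks

For the lower bounds we must control an arbitrary polynomial $p(x)=\sum_{i\le n}\hat p_ix^i$. Put $|p|_*=\sum|\hat p_i|3^i$ and

$$a(m,z)=\lambda+\gamma z+\mu/z,\qquad p(a(m,z))=\sum_{|k|\le n}Y_k(m)z^k .$$

We need three identities. First, $a(m,\zeta/z)=a(m,z)$ gives $Y_{-k}=\zeta^kY_k$. So if $z,z'$ are the two roots of $a(m,\cdot)=x$, then

$$p(x)=Y_0+\sum_{k\ge1}(z^k+z'^k)Y_k. \tag{3.6}$$

Second, let $T_\infty$ be the semi-infinite version of $T(m)$. The method of images gives

$$p(T_\infty)_{i'i}=Y_{i'-i}-\zeta^iY_{i'+i}\qquad(i,i'\ge1). \tag{3.7}$$

This follows by induction for monomials, since the right side vanishes at $i'=0$.

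Third, $z\,\partial_za\,\partial_mp(a)=\partial_ma\,z\,\partial_zp(a)$. Comparing coefficients of $z^{k+1}$, with a prime for $d/dm$, we find

$$\gamma(Y_k'-\zeta Y_{k+2}')=(k+1)Y_{k+1}-kY_k-\varepsilon\big(kY_k+4(k+1)Y_{k+1}+(k+2)Y_{k+2}\big). \tag{3.8}$$

This equation expresses that all blocks share one polynomial. We use it to show that the residual controls $Y$.

**LEMMA 3.5.** *Assume* (A1), (A2), *and $n\le2L$. Fix a nondegenerate compact interval $J\subset(1/3,1)$ and $\eta\in(0,1)$. Put $K=\lfloor(1-\eta)L\rfloor$ and $|Y|_K^2=\sum_{k=0}^KY_k^2$. For $\varepsilon\le\varepsilon_0$ and $\deg p\le n$, the vector $r$ with blocks $r^{(j)}=p(T_j)b^{(j)}$ satisfies*

$$|p|_*\le C^L\|r\|, \tag{3.9}$$

$$\int_J|Y(m)|_K^2\,dm+\frac1N\max_J|Y|_K^2\le Ce^{C\varepsilon L}\|r\|^2, \tag{3.10}$$

$$\sum_{m_j\in J}\sum_{k=0}^K\big|r^{(j)}_{l+k}-v_jY_k(m_j)\big|^2\le Ce^{C\varepsilon L}\big(\varepsilon^2N\varrho_N(J)+D^2\varepsilon^2N^2+2^{-L}\big)\|r\|^2. \tag{3.11}$$

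*Proof.* By the Bernstein–Walsh inequality, $|p|_*\le C_1^L\max_J|p|$, where $C_1\ge1$ depends only on $J$. Fix $\Lambda$ with $\Lambda^\eta\ge4C_1$. We will next choose $\kappa\ge1$, and then $\varepsilon_0$ small in terms of $\Lambda$ and $\kappa$. Define

$$\omega_k=e^{-\kappa\varepsilon k}\min(1,\Lambda^{K-k}),\qquad\|Y\|_\omega^2=\sum_{k\in\mathbb Z}\omega_k^2Y_k^2 .$$

For $i\ge0$, the shifts $(Y_k)\mapsto(Y_{k-i})$ and $(Y_k)\mapsto(Y_{k+i})$ have norms at most $e^{-\kappa\varepsilon i}$ and $(2\Lambda)^i$. Since $\zeta=O(\varepsilon)$, equation (3.8) gives $\|Y'\|_\omega\le CN\|Y\|_\omega$. Therefore

$$\|Y(m)\|_\omega\le e^{CN|m-\tilde m|}\|Y(\tilde m)\|_\omega\qquad(m,\tilde m\in[1/3,1]). \tag{3.12}$$

Fix $j$. Let $\rho_k=r^{(j)}_{l+k}$ for $0\le k<L$ and $\rho^\infty_k=(p(T_\infty)b^{(j)})_{l+k}$ for $k\ge0$. Extend both by zero to $\mathbb Z$.

The entries in row $l+k\le N$ of $T_j^i$ and $T_\infty^i$ differ only by paths through row $N+1$. Each such path contains at least $L-k$ factors $\mu$. Their total absolute weight is thus at most $\Lambda^{k-L}(\lambda+|\gamma|+\Lambda\mu)^i\le\Lambda^{k-L}3^i$. For $k\ge L$ we use $|\rho_k^\infty|\le|p|_*\|b^{(j)}\|_1$. Together these give

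$$\|\rho-\rho^\infty\|_\omega\le CN^{1/2}\Lambda^{-\eta L}|p|_*\|b^{(j)}\|_1. \tag{3.13}$$

By (3.7), $\rho^\infty-v_jY(m_j)$ has three parts, whose norms relative to $\|Y(m_j)\|_\omega$ are bounded as follows.

- The negative indices contribute at most $C\varepsilon|v_j|$, since $Y_{-k}=\zeta^kY_k$.
- The image terms contribute at most $\|b^{(j)}\|_\infty\sum_{i\ge1}|\zeta|^i(2\Lambda)^{2i+1}\le C\varepsilon\|b^{(j)}\|_\infty$, since only $i\ge l-1$ occurs.
- Convolution with $d_j$ contributes at most $D\varepsilon N^{-1/2}\big(2\Lambda+\sum_{i=0}^{L-1}e^{-\kappa\varepsilon i}\big)$.

Hence

$$\|\rho^\infty-v_jY(m_j)\|_\omega\le\Big[C\varepsilon\big(|v_j|+DN^{-1/2}\big)+DN^{-1/2}\min(\varepsilon L,2/\kappa)\Big]\|Y(m_j)\|_\omega. \tag{3.14}$$

For $m\in J$ let $j(m)$ be an index supplied by (A2). Choose $\kappa$ large and then $\varepsilon_0$ small, so that the bracket is at most $|v_j|/2$ for all these indices. For them we also have $\|b^{(j)}\|_1\le CN|v_j|$. Now (3.12)–(3.14) imply

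$$\|Y(m)\|_\omega\le CN^{1/2}\|r^{(j(m))}\|+CN^{3/2}\Lambda^{-\eta L}|p|_*\qquad(m\in J). \tag{3.15}$$

The roots of $a(m,z)=m$ are $O(\sqrt\varepsilon)$, so they have modulus at most $1/(4\Lambda)$. Since $\omega_k\ge(2\Lambda)^{-k}$ for $k\ge0$, identity (3.6) gives $|p(m)|\le4\|Y(m)\|_\omega$. Insert (3.15) in $|p|_*\le C_1^L\max_J|p|$. By the choice of $\Lambda$ the last term can be absorbed, and

$$|p|_*\le CN^{1/2}C_1^L\|r\|,\qquad\Lambda^{-\eta L}|p|_*\le3^{-L}\|r\|.$$

This proves (3.9).

Each set $\{m\in J:j(m)=j\}$ has diameter at most $2B/N$ and contains $O(1)$ of the points $m_i$. So (3.15) gives

$$\int_J\|Y\|_\omega^2\,dm+\frac1N\max_J\|Y\|^2_\omega+\frac1N\sum_{m_j\in J}\|Y(m_j)\|_\omega^2\le C\|r\|^2. \tag{3.16}$$

As $\omega_k\ge e^{-\kappa\varepsilon L}$ for $k\le K$, (3.10) follows. For (3.11), square (3.13) and (3.14), sum over $m_j\in J$, and use (3.16) and (A1). ∎

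### 3.4. The time that cannot be exceeded

For small $\mu$ the roots of $a(m,z)=0$ are $z_0=1+6\mu/m+O(\mu^2)$ and $z_1=O(\mu)$. Put $q_0=1$ and $q_k=z_0^k+z_1^k$ for $k\ge1$. By (3.6), the condition $p(0)=1$ reads

$$\sum_{k=0}^nq_k(m)Y_k(m)=1. \tag{3.17}$$

We show that in the slow blocks this sum is essentially complete before the outflow boundary is reached.

We use the basic inequality for incomplete polynomials [15, 11]. Let $0<\vartheta<1$, and let $Q$ have degree at most $n$ and a zero of order at least $\vartheta n$ at the origin. Then

$$|Q(x)|\le e^{nU(x)}\max_{[\vartheta^2,1]}|Q|\qquad(0<x<\vartheta^2), \tag{3.18}$$

where $U$ is continuous, negative, and depends only on $\vartheta$. To see this, take the Green functions of the complement of $[\vartheta^2,1]$ with poles at $\infty$ and $0$, and let $U$ be the first minus $\vartheta$ times the second. The maximum principle applies to $\log|Q|-nU$. Negativity follows from $U(\vartheta^2)=0$ and $U'(x)=(\vartheta^2/x-1)/\sqrt{(\vartheta^2-x)(1-x)}>0$.

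**LEMMA 3.6.** *Assume* (A1), (A2), *and $n/L\to t\in(0,\sqrt3)$. Let $0<y<1$, and let $J_0$ be a compact subinterval of $(1/3,\min(1,y^2/t^2))$. For $\varepsilon\le\varepsilon_0$ and $p\in\pi_n$,*

$$\Big|1-\sum_{0\le k<yL}q_k(m)Y_k(m)\Big|\le e^{-cL}(1+\|r\|)\qquad(m\in J_0).$$

*Proof.* If $y>t$, this is (3.17). Otherwise choose $0<\vartheta<y/t$ and $J=[m_-,m_+]\subset(1/3,1)$ with $J_0\subset[m_-,\vartheta^2m_+)$. Put $K_0=\lceil\vartheta n\rceil$ and $K_1=\lceil yL\rceil$, so that $K_1-K_0\ge cL$. We must bound $F=\sum_{k\ge K_1}q_kY_k$ on $J_0$.

The coefficient of $z^k$ in $a^i$ is $\gamma^k$ times a homogeneous polynomial of degree $i-k$ in $\lambda,\gamma,\mu$. The numbers $\gamma z_0,\gamma z_1$ solve $w^2+\lambda w+\gamma\mu=0$, so $\gamma^kq_k$ is a homogeneous polynomial of degree $k$. Thus $F$ is a polynomial in $m$ of degree at most $n$, and it involves only the $\hat p_i$ with $i\ge K_1$.

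On the complex circle $|m|=\varepsilon$ we have $|\lambda|,|\gamma|,|\mu|\le7\varepsilon$ and $|\gamma^kq_k|\le2(14\varepsilon)^k$. There,

$$|F|\le2\sum_{i\ge K_1}|\hat p_i|(28\varepsilon)^i\le2(10\varepsilon)^{K_1}|p|_* .$$

Let $F_0$ collect the powers of $m$ below $K_0$ in $F$. For small $\varepsilon_0$, Cauchy's estimate and (3.9) give

$$\max_{[0,1]}|F_0|\le4\cdot10^L\varepsilon^{K_1-K_0}|p|_*\le2^{-L}\|r\|.$$

On $J$, (3.17), (3.10), and $|q_k|\le2e^{C\varepsilon L}$ give $|F|\le1+CNe^{C\varepsilon L}\|r\|$. Apply (3.18) to $Q(x)=(F-F_0)(m_+x)$. On $J_0$ this gains a factor $e^{-cL}$ with $c$ independent of $\varepsilon$. Decreasing $\varepsilon_0$ completes the proof. ∎

### 3.5. Proofs of the theorems

*Proof of Theorem 3.2.* For the upper bounds use $p_{\sigma L}/p_{\sigma L}(0)$ from Lemma 3.3, together with (3.2). If $t>\sqrt3$, take $3<\sigma<t^2$ and fix $z$ close to one with $z^{-1}e^{-\sigma(1-z)/3}<1$. If $1<t<\sqrt3$, take $1<\sigma<t^2$ and $z=1-2\varepsilon$. The factor in (3.2) is then $(1-2\varepsilon)^{-L}e^{-2\varepsilon\sigma L}\le e^{-c\varepsilon L}$.

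For the lower bound we may assume $\|r_n\|\le1$. Choose $y<1$ with $y^2/t^2>1/3$ and an interval $J_0$ of positive length as in Lemma 3.6. For the GMRES polynomial, that lemma gives $1/2\le CL^{1/2}e^{C\varepsilon L}|Y(m)|_K$ on $J_0$, with $K=\lfloor yL\rfloor$. Square, integrate over $J_0$, and apply (3.10). ∎

*Proof of Theorem 3.1.* Write $\tau=\tau(t)<3$, and note that $D\varepsilon N\to0$.

*Upper bound.* Take $g\in C_c^\infty(0,\tau)$ with $\int g=1$. Use the polynomial $\int g(\sigma)p_{\sigma L}\,d\sigma$, divided by its value at zero. By Lemma 3.3,

$$\|r_n\|\le(1+o(1))\|G(A)b\|+O(e^{-cL}).$$

By (3.2), the $d_j$ contribute at most $CD\varepsilon N^{1/2}=o(L^{-1/2})$ to $\|G(A)b\|$. By Lemma 3.4, uniformly in $m$,

$$L\|G(T(m))e_l\|^2\to\Phi(m)\equiv\frac1m\int_0^{1/m}g^2e^{-12\beta(1-m)\sigma}d\sigma. \tag{3.19}$$

If $\varrho$ is finite, (A3) gives $\limsup L\|r_n\|^2\le\int\Phi\,d\varrho=\int g^2W$.

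If $\varrho$ is infinite, only $t>1$ needs a proof, and we take $g\in C_c^\infty(1,\tau)$. For $m$ in a fixed neighborhood of one, $\Phi(m)=0$ and (3.2) makes $G(T(m))e_l$ exponentially small. So the same bound holds. In both cases, letting $g$ approximate a multiple of $1/W$ gives the upper bound in (3.1).

*The limit equation.* Pass to a subsequence on which $L\|r_n\|^2$ tends to its lower limit $\mathcal E$, which we may assume finite. Let $Y$ belong to the GMRES polynomial, and put

$$R_N(m,y)=LY_{\lfloor yL\rfloor}(m).$$

By (3.10), a further subsequence converges weakly to some $R$ in $L^2(J\times(0,1-\eta))$, for all $J$ and $\eta$.

For $\psi\in C_c^\infty(0,1)$ put $\psi_k=\psi(k/L)$ and $X_N=\sum_k(\psi_k-\zeta\psi_{k-2})Y_k$. Summation by parts in (3.8) gives

$$X_N'=\frac1\gamma\sum_kkY_k\big[\psi_{k-1}-\psi_k-\varepsilon(\psi_k+4\psi_{k-1}+\psi_{k-2})\big]-\zeta'\sum_k\psi_{k-2}Y_k. \tag{3.20}$$

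Since $\zeta,\zeta'=O(1/L)$, the sequence $X_N$ is bounded in $H^1(J)$ and converges uniformly on $J$. In the limit, (3.20) becomes

$$m\,\partial_mR+\partial_y(yR)=6\beta yR$$

in distributions on $(1/3,1)\times(0,1)$. Thus $me^{6\beta(1-m)y/m}R$ is constant along the segments $y/m=\text{const}$. That is,

$$R(m,y)=m^{-1}e^{-6\beta(1-m)y/m}g(y/m) \tag{3.21}$$

for a function $g$ that lies in $L^2(0,\sigma)$ for every $\sigma<3$.

We use (3.21) to define $R$ for every $m$. Then $\int\psi R\,dy$ is continuous in $m$. By (3.10), $\sum\psi_kY_k-X_N=O(L^{-1/2})$ on $J$. Hence

$$\sum_k\psi_kY_k(m)\to\int_0^1\psi(y)R(m,y)\,dy\quad\text{uniformly on }J. \tag{3.22}$$

*Normalization.* We have $q_{\lfloor yL\rfloor}(m)\to e^{6\beta(1-m)y/m}$ uniformly. Passing to the weak limit in Lemma 3.6 gives

$$\int_0^{y/m}g=1\qquad\text{for }0<y<1,\quad\tfrac13<m<\min(1,y^2/t^2).$$

Every $\sigma\in(\tau,3)$ is such a quotient $y/m$: choose $\max(1/3,t^2/\sigma^2)<m<\min(1,1/\sigma)$. Therefore $\int_0^\tau g=1$.

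*Lower bound.* Let $\Psi$ be a finite sum of products $\chi(m)\psi(y)$ with $\chi\in C_c(1/3,1)$ and $\psi\in C_c^\infty(0,1)$. The right side of (3.11) is $o(1/L)$. So (3.22), (A3), and the Cauchy–Schwarz inequality give

$$\iint\Psi R\,dy\,d\varrho=\lim\sum_{j,k}v_j^2\,\Psi(m_j,k/L)\,Y_k(m_j)\le\mathcal E^{1/2}\Big(\iint\Psi^2\,dy\,d\varrho\Big)^{1/2}. \tag{3.23}$$

By density, $\mathcal E\ge\iint R^2\,dy\,d\varrho=\int_0^3g^2W$. In particular, $g$ vanishes almost everywhere on the set where $W=\infty$. Finally,

$$1=\Big(\int_0^\tau g\Big)^2\le\mathcal E\int_0^\tau\frac{d\sigma}{W(\sigma)}.$$

This is the required lower bound. If the last integral is zero, it shows that $\mathcal E$ cannot be finite. ∎

## 4. Tightness of the decoupled bound

Let $n/L\to t\in(0,1)$, and consider a block for which $\mu L$ stays bounded. Since $n<L$, formula (3.7) gives $p(T(m))e_l$ exactly. With $\|Y\|$ the norm in $\ell^2(\mathbb Z)$,

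$$\|p(T(m))e_l\|^2=(1+O(\mu))\|Y\|^2=(1+O(\mu))\sum_{k=0}^nY_k^2. \tag{4.1}$$

The map $p\mapsto(Y_0,\dots,Y_n)$ is triangular and invertible. Under the constraint (3.17), the last sum therefore has the minimum $1/\sum_{k\le n}q_k^2$. So, uniformly for bounded $\mu L$,

$$L\min_{p\in\pi_n}\|p(T(m))e_l\|^2\sim\Big(\int_0^te^{12\mu Ly/m}dy\Big)^{-1}. \tag{4.2}$$

### 4.1. Weak diffusion

**PROPOSITION 4.1.** *Under the assumptions of Theorem 3.1 with $t<1$,*

$$L\ell_n^2\sim\int\Big(\int_0^te^{12\beta(1-m)y/m}dy\Big)^{-1}d\varrho_N(m).$$

*If also $\beta=0$ and $\varrho$ is finite, then*

$$\frac{\|r_n\|^2}{\ell_n^2}\to\frac{\int m^{-1}d\varrho}{\int d\varrho}\in(1,3).$$

*Proof.* The numerical range of $T(m)$ lies in the convex hull of the ellipse $a(m,z)$, $|z|=1$. By [5], $\|p(T(m))\|$ is at most $1+\sqrt2$ times the maximum of $|p|$ on the numerical range. Hence

$$\|p(T_j)d_j\|\le CD\varepsilon\sum_k|Y_k|\le CD\varepsilon N^{1/2}\|Y\|.$$

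By (4.1), the minimal residual norm for $b^{(j)}$ is thus $|v_j|+O(D\varepsilon N^{1/2})$ times that for $e_l$. The squares of these errors sum to $O(D^2\varepsilon^2N^2)=o(1)$, and (4.2) gives the first claim. For $\beta=0$ we have $W=\int m^{-1}d\varrho$ on $(0,1)$, so (3.1) gives the second. ∎

**COROLLARY 4.2.** *Let $\nu=o(h^2)$ and $n/L\to t>0$.*

(i) *In Example 2.1, $\|r_n\|\sim\ell_n\sim n^{-1/2}\|b\|$ for $t<1$. For $1<t<\sqrt3$,*

$$N\frac{\|r_n\|}{\|b\|}\to\Big(\frac12\int_1^{t^2}\frac{d\sigma}{W(\sigma)}\Big)^{-1/2},\qquad W(\sigma)=\frac1{2\pi}\int_{m(\theta)<1/\sigma}\frac{m^2\,d\theta}{1-m}.$$

(ii) *In Example 2.2, $\sqrt n\,\|r_n\|/\|b\|$ has a finite positive limit for every $t<\sqrt3$. This limit is $3-\sqrt3$ for $t\le1$. Moreover, $\|r_n\|/\ell_n\to3-\sqrt3$ for $t<1$.*

*In both examples, $\|r_n\|\le e^{-cL}\|b\|$ for $t>\sqrt3$.*

*Proof.* In both examples $\|b\|^2\sim\sum v_j^2$, so $\ell_n^2\sim\|b\|^2/n$ for $t<1$.

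In Example 2.1, $\varrho_N/\|b\|^2$ tends to the unit mass at $m=1$. For $t<1$, the construction leading to (3.19) gives $\limsup L\|r_n\|^2/\|b\|^2\le\Phi(1)=\int g^2$. The infimum over $g$ is $1/t$.

The other claims follow from Theorems 3.1 and 3.2 and Proposition 4.1, using

$$\frac2\pi\int_0^\pi\frac{3\sin^2\theta}{2+\cos\theta}\,d\theta=(3-\sqrt3)^2.\qquad∎$$

### 4.2. A fixed mesh Peclet number

If $P_h$ is fixed, diffusion damps all blocks except those with $1-m=O(1/N)$. The same method then describes the initial phase on this smaller scale. Constants may now depend on $\varepsilon$.

**THEOREM 4.3.** *Fix $P_h>1$, let $b^{(j)}=v_je_1$, and let $n/N\to t\in(0,1)$. Suppose that there are $\alpha>0$, $C>0$, and $V_N>0$ such that, for all $x>0$,*

$$V_N^{-1}\varrho_N([1-x/N,1])\to x^\alpha,\qquad V_N^{-1}\varrho_N([1-x/N,1])\le C(1+x)^C.$$

*Then, with $\zeta_R$ the Riemann zeta function,*

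$$\|r_n\|^2\sim\Gamma(\alpha+2)\Big(\frac{P_h}{6t}\Big)^{\alpha}\frac{V_N}n,\qquad\frac{\|r_n\|^2}{\ell_n^2}\to\frac{\alpha+1}{\alpha\,\zeta_R(\alpha+1)}.$$

*Proof.* Here $L=N$. Put $x=N(1-m)$, so that $\mu N=\varepsilon x$, and let

$$\widetilde W(\sigma)=\int_0^\infty e^{-12\varepsilon x\sigma}\alpha x^{\alpha-1}dx=\Gamma(\alpha+1)(12\varepsilon\sigma)^{-\alpha}.$$

Take $g\in C_c^\infty(0,t)$ with $\int g=1$. By Lemma 3.4, $N\|G(T(m))e_1\|^2$ is at most $Ce^{-cx}$ and tends to $\int g^2e^{-12\varepsilon x\sigma}d\sigma$, locally uniformly in $x$. Lemma 3.3 and the assumptions on $\varrho_N$ give

$$\limsup N\|r_n\|^2/V_N\le\int g^2\widetilde W.$$

For the converse, let $Y$ belong to the GMRES polynomial, and pass to a subsequence realizing the lower limit. On a bounded $x$-interval we have $\zeta=O(1/N)$, and (3.8) gives $\|dY/dx\|\le C\|Y\|$. The norms $\|Y\|$ are therefore comparable across the interval. By (4.1) and the upper bound just proved, they are $O(N^{-1/2})$.

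Thus $R_N(x,y)=NY_{\lfloor yN\rfloor}(1-x/N)$ is bounded in $L^2(0,1)$, locally uniformly in $x$. Identity (3.20) now reads

$$dX_N/dx=-6\varepsilon\int y\psi R_N\,dy+o(1).$$

By the Arzelà–Ascoli theorem, a subsequence converges weakly in $y$ and locally uniformly in $x$. The limit satisfies $\partial_xR=-6\varepsilon yR$, so $R=e^{-6\varepsilon xy}g(y)$. Here $g$ vanishes for $y>t$, and (3.17) at $m=1$ gives $\int g=1$. Testing as in (3.23) yields $\liminf N\|r_n\|^2/V_N\ge\int g^2\widetilde W$.

Minimizing over $g$ in both bounds gives

$$N\|r_n\|^2/V_N\to\Big(\int_0^t\frac{d\sigma}{\widetilde W(\sigma)}\Big)^{-1}=\frac{\Gamma(\alpha+2)}{t\,(12\varepsilon t)^\alpha}.$$

For $\ell_n$ use (4.2) on bounded $x$-intervals. The polynomial from the upper bound controls the remaining blocks. Hence

$$N\ell_n^2/V_N\to\int_0^\infty\frac{12\varepsilon x}{e^{12\varepsilon xt}-1}\,\alpha x^{\alpha-1}dx=\frac{\alpha\,\Gamma(\alpha+1)\,\zeta_R(\alpha+1)}{t\,(12\varepsilon t)^\alpha}.$$

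Since $12\varepsilon=6/P_h$, both claims follow. ∎

*Example 4.4.* Let the boundary value be one at the $i$th inflow node and zero at all other boundary nodes. Then $v_j^2=2h\,\gamma(m_j)^2\sin^2i\theta_j$. The middle node gives $\alpha=1/2$ and $\|r_n\|/\ell_n\to1.07\ldots$. The node $i=1$ gives $\alpha=3/2$ and $\|r_n\|/\ell_n\to1.11\ldots$. Neither limit depends on $P_h$ or $t$.

## 5. Concluding discussion

In the examples above, the coupling costs at most a small constant factor before step $L$. This supports the use of (1.1) in [14]. For weak diffusion, however, the coupling prolongs the algebraic phase by the factor $\sqrt3$, the square root of the limiting condition number of the crosswind mass matrix.

The results also refine Ernst's picture. For $\nu=o(h^2)$, what happens at the crossing time depends on the data. In Example 2.1 almost all of $b$ lies in the fastest blocks, and the residual drops there by a factor of order $N^{1/2}$. In Example 2.2 its order does not change. In both cases exponential convergence starts only at step $\sqrt3L$.

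All statements are asymptotic and give no error estimate for the grid $N=15$ used in [14]. We have not described the transition at $t=\sqrt3$, or the drop at $t=1$ in Example 2.1. The exact constant for side boundary data with $\beta>0$ also remains open, as do other tuning parameters and winds not aligned with the grid.
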